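\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Sparse regeneration for Monte Carlo methods\\ of martingale difference type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that regenerating a small fraction of the steps of a simulation frees the martingale central limit theorem from any condition on the convergence of the variance. For every bounded sequence with a common conditional mean and every stopping time, regeneration at a rate of order $s$ yields an estimator that is exactly unbiased given the entire trajectory. Given the trajectory, its studentized error is within $10s$ of the standard normal law in expected total variation. The same construction gives confidence intervals with exact conditional coverage. At precision $\epsilon$, the resulting stopping rule comes arbitrarily close to the classical sample size while regenerating only $O(1/\epsilon)$ steps. This order is sharp: with $o(1/\epsilon)$ regenerations, no rule that remains valid among the runs meeting a deadline can profit from a small variance.
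\end{abstract}

\section{Introduction}\label{sec:intro}

The number of samples that a Monte Carlo method needs for a given accuracy is rarely known beforehand. It is therefore customary to monitor the empirical variance and to stop once the normal approximation declares the error small enough. For iid samples, this practice has been studied both in the asymptotic regime \cite{CR,GW} and at a fixed precision \cite{BHST,HJLO}. With variance $\sigma^2$, precision $\epsilon$ and error probability $\delta$, it costs about $z^2\sigma^2/\epsilon^2$ samples, where $z$ is the normal quantile of order $1-\delta/2$.

Adaptive variance reduction leads outside the iid framework. The law of each sample then depends on the earlier ones, and only its conditional mean $\mu$ stays fixed. Wu and Kawai \cite{WK} proposed a stopping rule for such sequences of martingale difference type; see also their review \cite{WKreview}. The simulation proceeds in batches until the empirical batch variance passes the usual test. The last batch is then \emph{regenerated} from its saved initial state, so that the output is unbiased conditionally on everything that led to the decision to stop.

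This construction raises two questions. The first concerns the normal approximation. The martingale central limit theorem requires the averaged conditional variance to stabilize \cite{HH}, which the experimenter can seldom verify. An implementable bound of Berry--Esseen type is singled out in \cite{WK} as the missing ingredient for better rules. The second concerns the price of regeneration. The repeated batch has size of order $\epsilon^{-2}$, and none of the original samples enters the output. One would like to know how much of this effort is necessary.

Existing results do not settle either question. Berry--Esseen bounds for martingales, including self-normalized ones, assume a deterministic quadratic variation or contain a term for its fluctuation \cite{Bolthausen,FS,Mourrat,WLKR}. Normality can be recovered by stopping or weighting according to the conditional variances when these are known or can be tracked \cite{Hadad,LS}. Recent asymptotic sequential methods assume convergent variances or a functional limit theorem \cite{BGY,MW}. Betting methods have finite-sample coverage for all bounded sequences of martingale difference type \cite{WSR}, and the latest ones attain the normal width under iid sampling \cite{MTR,RMT}. Their guarantees are averages over the trajectory and do not hold conditionally on it.

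We answer both questions by placing the regenerations differently. A single random number, hidden from the simulator, determines a slight preference for large or small outputs, and the preference is enforced by occasionally repeating one step. Given the trajectory, the law of the hidden number depends on the simulator only through $\mu$. This reduces a nonparametric problem with arbitrary adaptation to a problem with one parameter, and has the following consequences.
\begin{itemize}
\item There is an explicit estimator which, given the trajectory, is exactly unbiased (Theorem~\ref{thm:law}) and approximately normal (Theorem~\ref{thm:clt}). The bound $10s$ on the approximation involves only the regeneration rate $s$ chosen by the experimenter. It holds for every bounded simulator and every stopping time.
\item The associated stopping rule has essentially the classical cost and regenerates $O(1/\epsilon)$ steps (Theorem~\ref{thm:rule}).
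\item With $o(1/\epsilon)$ regenerations, every rule that is valid conditionally on meeting a deadline must run as long as if the variance were maximal, even on an iid sequence (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients come from elsewhere. The likelihood ratio of our construction is the wealth of a constant bet, whose mixtures are familiar from \cite{Cover,WSR}; here we sample from the mixture instead of testing with it. That a posterior law under a true prior is unaffected by selection is classical \cite{Dawid}. Injecting randomness in order to afford conditioning is the idea of \cite{LDWR,TT}, and the hidden number resembles the hidden offset of blind analysis in physics \cite{KR}. Those methods alter what the analyst sees, which is not enough here because the simulator reacts to the true samples. The normal approximation is proved by Stein's method \cite{CGS}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:problem} describes sparse regeneration and the estimator. Section~\ref{sec:rules} contains the central limit theorem, the stopping rule, the lower bounds and an extension to unbounded outputs. We return to the examples of \cite{WK} in Section~\ref{sec:illus} and conclude in Section~\ref{sec:conclusion}. All proofs are deferred to Section~\ref{sec:proofs}.

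\section{Preliminaries}\label{sec:prelim}

We write $\Phi$ for the standard normal distribution function and $\Phi(B)$ for the standard normal measure of a Borel set $B$. The total variation distance is $d_{\rm TV}(P,Q):=\sup_B|P(B)-Q(B)|$. For an error probability $\delta\in(0,1)$, we set $z:=\Phi^{-1}(1-\delta/2)$.

\begin{assumption}\label{ass:sim}
A \emph{simulator} consists of a measurable space $\mathcal{S}$ of states, an initial state $S_0\in\mathcal{S}$ and a probability kernel $P$ from $\mathcal{S}$ to $[0,1]\times\mathcal{S}$ such that, for an unknown constant $\mu$,
\begin{equation}\label{eq:mean}
\int x\,P(S;dx,dS')=\mu\qquad\text{for all }S\in\mathcal{S}.
\end{equation}
A \emph{call} at a state $S$ returns an output and a new state, drawn from $P(S;\cdot)$ with fresh randomness. A saved state may be called more than once.
\end{assumption}

Since a state may contain the whole history, \eqref{eq:mean} is the condition $\EE[X_k|\FF_{k-1}]=\mu$ of \cite{WK}. Calling a saved state again is the operation on which their regeneration rests. Any known bounded range reduces to $[0,1]$ by an affine map, and unbounded outputs are treated in Section~\ref{sec:unbounded}. For outputs $X_1,X_2,\dots$, we put
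\[
Q_n:=\sum_{k=1}^n(X_k-\bar X_n)^2,\qquad \bar X_n:=\frac1n\sum_{k=1}^nX_k.
\]

\begin{example}\label{ex:sim}
(a) An iid sequence is a simulator with a single state.

\noindent(b) In adaptive control variates or importance sampling, the state holds the current parameter and whatever is needed to update it.

\noindent(c) Fix an even $n$, and let the first $n/2$ outputs be fair coin flips. If their mean exceeds $1/2$, then let all later outputs equal $1/2$; otherwise keep flipping. Here $\mu=1/2$, yet $n(\bar X_n-\mu)/\sqrt{Q_n}$ is positive with probability tending to $1/2+1/8$ as $n\to+\infty$. Hence the studentized mean is not asymptotically normal. Regenerating all $n$ steps does not help, since the second run has the same law as the first.
\end{example}

\section{Problem formulation}\label{sec:problem}

A \emph{rule} makes finitely many calls, each at $S_0$ or at a state returned earlier, and then reports an estimate $\widehat\mu$. Its decisions may depend on the outputs seen so far and on its own random numbers. A call at $S_0$ has depth $1$, and a call at a state returned by a call of depth $k$ has depth $k+1$. The \emph{run length} $T$ is the largest depth reached. The rule singles out one line of $T$ successive calls as its \emph{trajectory}. The remaining calls are \emph{regenerations}, and we denote their number by $R$. The total cost is $T+R$.

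We seek an estimate that is unbiased given the trajectory, as in \cite{WK}, and that satisfies
\begin{equation}\label{eq:goal}
\PP\big(\{|\widehat\mu-\mu|>\epsilon\}\cap F\big)\le\delta\,\PP(F)+\eta
\end{equation}
for all events $F$ determined by the trajectory, with $\eta$ small and known. Conditioning matters whenever runs are selected, for instance when overlong runs are abandoned or when a run is kept because its parameter appears to have converged.

We now describe sparse regeneration. For $t\in\RR$ and $x\in[0,1]$, define
\[
w_t(x):=(1-x)e^{-t/2}+xe^{t/2},\qquad c_t(x):=\frac{\partial}{\partial t}\log w_t(x)=\frac{xe^{t/2}}{w_t(x)}-\frac12.
\]
Fix $s>0$ and draw $\theta\sim\NN(0,s^2)$ once, before the simulation. At step $k$, call the state $S_{k-1}$ and accept the result $(x,S')$ with probability
\[
e^{-|\theta|/2}w_\theta(x)\in[e^{-|\theta|},1].
\]
Upon rejection, call $S_{k-1}$ again. The first accepted result is $(X_k,S_k)$. We let $\FF_k:=\sigma(X_1,S_1,\dots,X_k,S_k)$, a $\sigma$-field that includes neither $\theta$ nor the rejected calls. We write $\PP$ for the law of the whole experiment and $\PP^t$ for its law given $\theta=t$. Thus $\PP^0$ describes the simulator running undisturbed.

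For $n\ge1$ and $m\in[0,1]$, define a probability density on $\RR$ by
\begin{equation}\label{eq:rho}
\rho_{n,m}(t)\ \propto\ \exp\Big(-\frac{t^2}{2s^2}\Big)\prod_{k=1}^n\frac{w_t(X_k)}{w_t(m)}.
\end{equation}
We also need the three averages
\begin{equation}\label{eq:averages}
\bar w_n(t):=\Big(\frac1n\sum_{k=1}^n\frac1{w_t(X_k)}\Big)^{-1},\quad
\widetilde\mu_n(t):=\frac{\bar w_n(t)}n\sum_{k=1}^n\frac{X_k}{w_t(X_k)},\quad
\bar c_n(t):=\frac{\bar w_n(t)}n\sum_{k=1}^n\frac{c_t(X_k)}{w_t(X_k)}.
\end{equation}
Let $X^\star$ be the output of one extra call at $S_0$, with no acceptance test. Our estimator is
\begin{equation}\label{eq:estimator}
\mu_\star(n):=\widetilde\mu_n(\theta)+\frac{w_\theta(X^\star)\,\bar w_n(\theta)}n\Big(c_\theta(X^\star)+\bar c_n(\theta)-\frac\theta{s^2}\Big).
\end{equation}
The first term is the empirical mean, reweighted to undo the preference. The second term is the correction that makes it conditionally unbiased. Both are computed from three running sums.

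\begin{theorem}\label{thm:law}
Let $\tau\ge1$ be an almost surely finite $(\FF_k)$-stopping time.

\noindent(i) The conditional density of $\theta$ given $\FF_\tau$ is $\rho_{\tau,\mu}$.

\noindent(ii) We have $\EE[\mu_\star(\tau)|\FF_\tau]=\mu$ almost surely.

\noindent(iii) If $\tau\le n$ and $s\le1/10$, then $\EE[R]\le1+sn$.
\end{theorem}

The kernel $P$ does not appear in \eqref{eq:rho}. The reason is that $w_t$ is affine, so that by \eqref{eq:mean} the acceptance rate is the same at every state.

\section{The stopping rules}\label{sec:rules}

\subsection{A central limit theorem without stabilization}

Define the studentized error by
\begin{equation}\label{eq:W}
W_n:=\frac{n(\mu_\star(n)-\mu)}{\sqrt{V_n}},\qquad V_n:=Q_n+\frac1{s^2}.
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:clt}
For every simulator, every $s>0$ and every almost surely finite $(\FF_k)$-stopping time $\tau\ge1$,
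\[
\EE\Big[d_{\rm TV}\big(\mathcal{L}(W_\tau|\FF_\tau),\,\NN(0,1)\big)\Big]\le10s.
\]
In particular, $|\PP(F\cap\{W_\tau\in B\})-\PP(F)\Phi(B)|\le10s$ for all $F\in\FF_\tau$ and all Borel sets $B$.
\end{theorem}

The conditional variances may oscillate, vanish or react to past errors, and the stopping time may even be designed with knowledge of $\mu$. For $\tau=n$ and $s=K/\sqrt n\le1/10$, the bound is $10K/\sqrt n$, which is the order of the iid Berry--Esseen theorem. The price is at most $1+K\sqrt n$ regenerations on average and the addition of $K^{-2}$ to the empirical variance $Q_n/n$.

The mechanism differs from that of the martingale central limit theorem. Once the trajectory is fixed, the error is essentially a function of $\theta$, and $n(\mu_\star(n)-\mu)$ is close to $(\log\rho_{n,\mu})'(\theta)$. The second derivative of $\log\rho_{n,\mu}$ near the origin is close to $-V_n$, whatever process produced the trajectory. Hence $\theta$ is conditionally almost normal, and so is the error.

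If a random width is acceptable, then no approximation is needed. Put
\[
U_n(m):=\int_{-\infty}^\theta\rho_{n,m}(t)\,dt,\qquad C_n:=\{m\in[0,1]:\ \delta/2\le U_n(m)\le1-\delta/2\}.
\]

\begin{proposition}\label{prop:exact}
Let $\tau$ be as in Theorem~\ref{thm:clt}.

\noindent(i) The set $C_\tau$ is an interval, possibly empty, and $\PP(\mu\in C_\tau|\FF_\tau)=1-\delta$ almost surely.

\noindent(ii) Consider any sequence of simulators and stopping times with a fixed $\mu\in(0,1)$, along which $s\to0$ and $\sqrt{V_\tau}/\tau\to0$ in probability. Then the endpoints of $C_\tau$ are $\mu_\star(\tau)\pm(z+o_{\PP}(1))\sqrt{V_\tau}/\tau$.
\end{proposition}

\subsection{The stopping rule based on the empirical variance}

Theorem~\ref{thm:clt} justifies the usual criterion, namely
\begin{equation}\label{eq:tau}
\tau_{\epsilon,\delta}:=\min\{n\ge1:\ z^2V_n\le\epsilon^2n^2\}.
\end{equation}
The term $s^{-2}$ in $V_n$ also prevents premature stopping, so no separate inflation term is required.

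\medskip
\begin{algorithm}[H]
\KwIn{Precision $\epsilon$, error probability $\delta$ and regeneration rate $s$}
\KwOut{$\tau_{\epsilon,\delta}$ and $\mu_\star(\tau_{\epsilon,\delta})$}
Draw $\theta\sim\NN(0,s^2)$, obtain $X^\star$ from a call at $S_0$, and set $n\leftarrow0$\;
\Repeat{$z^2(Q_n+s^{-2})\le\epsilon^2n^2$}{
Call $S_n$ until a result $(x,S')$ is accepted, each with probability $e^{-|\theta|/2}w_\theta(x)$\;
Set $n\leftarrow n+1$ and $(X_n,S_n)\leftarrow(x,S')$\;}
Return $n$ and the estimate \eqref{eq:estimator}.
\caption{Stopping rule with sparse regeneration}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:rule}
Let $s=K\epsilon\le1/10$ with $K>0$, and write $\tau=\tau_{\epsilon,\delta}$. For every simulator, Algorithm~\ref{alg} has the following properties.

\noindent(i) The output is unbiased given $\FF_\tau$ and satisfies \eqref{eq:goal} for all $F\in\FF_\tau$ with $\eta=10K\epsilon$. If $10s<\delta$ and the algorithm is run with $\delta-10s$ in place of $\delta$, then $\PP(|\mu_\star(\tau)-\mu|>\epsilon)\le\delta$.

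\noindent(ii) We have $\tau\le\lceil(z^2/4+z/K)\epsilon^{-2}\rceil$ and $\EE[R]\le2+(Kz^2/4+z)/\epsilon$.

\noindent(iii) Suppose that $\PP^0(Q_n\le n\sigma^2)\to1$ as $n\to+\infty$ for a constant $\sigma^2$. Then, as $\epsilon\to0+$ with $K$ and $\delta$ fixed,
\[
\epsilon^2(\tau+R)\le z^2\sigma^2+z/K+o_{\PP}(1).
\]
\end{theorem}

Part (iii) is stated in terms of the undisturbed simulator, so the rejections do not spoil a variance reduction that it would have achieved. For large $K$, the total cost is as close as desired to $z^2\sigma^2/\epsilon^2$.

\begin{remark}
The validity of the rule rests on keeping $\theta$ and the rejections hidden from the simulator and from the stopping decision. In particular, $R$ carries information on $\theta$, and our results do not cover conditioning on $R$. Also, the trajectory does not have the law $\PP^0$. Its run length can therefore have a different law from that of an undisturbed run, although it always obeys (ii) and (iii).
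\end{remark}

\subsection{How much regeneration is necessary}

We show that the order $1/\epsilon$ cannot be lowered, even if \eqref{eq:goal} is demanded only for deadlines. Call a family of rules, indexed by $\epsilon$, \emph{valid under deadlines} if
\begin{equation}\label{eq:deadline}
\limsup_{\epsilon\to0+}\ \sup\Big\{\PP(|\widehat\mu-\mu|>\epsilon,\ T\le n)-\delta\,\PP(T\le n)\Big\}\le0,
\end{equation}
where the supremum is over all simulators and all $n$. Algorithm~\ref{alg} with $s=K\epsilon$ has this property, since its run length is $\tau_{\epsilon,\delta}$.

\begin{theorem}\label{thm:lower}
Suppose that a family of rules is valid under deadlines and that $\epsilon\,\EE[R]\to0$ uniformly over all simulators. Run it on an iid sequence in $[0,1]$ with mean $\mu_0$ and any variance $\sigma^2>0$. Then
\[
\PP(T\le c\,\epsilon^{-2})\to0\quad\text{as }\epsilon\to0+,\qquad\text{for every }c<z^2\mu_0(1-\mu_0).
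\]
\end{theorem}

The number $\mu_0(1-\mu_0)$ is the largest variance compatible with the mean $\mu_0$. Thus $o(1/\epsilon)$ regenerations, and in particular none, allow no first-order gain from a small variance. By Theorem~\ref{thm:rule}, $O(1/\epsilon)$ regenerations allow nearly the full gain. For conditional unbiasedness, there is also a non-asymptotic bound.

\begin{proposition}\label{prop:unbiased}
Suppose that a rule is unbiased given the outputs on its trajectory, for every iid Bernoulli sequence with mean in $(0,1)$. Suppose also that, for fair coin flips, $\widehat\mu$ is square integrable and $\EE[e^{aR}]<+\infty$ for some $a>0$. Then, for fair coin flips,
\[
\EE[(\widehat\mu-1/2)^2]\ \EE[R^2]\ge1/4.
\]
\end{proposition}

In our construction, $R$ is of order $ns$ and the squared standard error is $Q_n/n^2+1/(ns)^2$. The second summand thus has the order of this lower bound.

\subsection{Unbounded outputs}\label{sec:unbounded}

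Now let the outputs be real-valued, with Assumption~\ref{ass:sim} otherwise unchanged, and write $\EE^0_{k-1}:=\EE^0[\,\cdot\,|\FF_{k-1}]$. Let $[x]_b$ denote $x$ clipped to $[-b,b]$.

\begin{proposition}\label{prop:unbounded}
Suppose that $\PP^0(\sum_{k\le n}\EE^0_{k-1}[X_k^2]\le Cn)\to1$ for some constant $C$, and that for every $a>0$,
\[
\frac1n\sum_{k\le n}\EE^0_{k-1}\big[X_k^2\,\one(|X_k|>a\sqrt n)\big]\to0\quad\text{in }\PP^0\text{-probability}.
\]
Fix $a,s>0$ and put $b=a\sqrt n$. Apply sparse regeneration and \eqref{eq:W} to the outputs $(b+[X]_b)/(2b)$, with $(b+\mu)/(2b)$ in place of $\mu$. Then
\[
\limsup_{n\to+\infty}\ \sup\big|\PP(F\cap\{W_\tau\in B\})-\PP(F)\Phi(B)\big|\le10s,
\]
where the supremum is over all stopping times $1\le\tau\le n$, all $F\in\FF_\tau$ and all Borel sets $B$.
\end{proposition}

In the original units, the term added to the sum of squares is $4a^2n/s^2$. By choosing first $s$ and then $a$ small, one makes the approximation error, the regenerated fraction and the added variance per step all arbitrarily small. Again, the variance need not converge.

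\section{Illustrations}\label{sec:illus}

We apply the results to the two examples of \cite{WK}. The statements below are analytic, and we report no simulations.

\subsection{ARCH(1)}

Let $X_k=(\beta+\alpha X_{k-1}^2)^{1/2}\xi_k$ with $X_0=0$ and $\alpha,\beta>0$, where the $\xi_k$ are iid with zero mean, unit variance and $\alpha^2\EE[\xi_1^4]<1$. As computed in \cite{WK}, the fourth moments of $X_k$ are bounded and the covariances of $X_k^2$ decay geometrically. The first fact gives the Lindeberg condition of Proposition~\ref{prop:unbounded}, and the second gives its other condition for any $C>\beta/(1-\alpha)$. The normal approximation thus holds conditionally on the trajectory, uniformly over the stopping times up to the horizon $n$.

\subsection{Adaptive control variates}

In this example, the output is $U^2/2+\vartheta(U-1/2)$ with $U$ uniform on $(0,1)$. The coefficient $\vartheta$ is estimated from the preceding batch and always lies in $[-3,3]$. The outputs therefore lie in $[-3/2,2]$, and this fact alone gives Theorem~\ref{thm:rule}(i) after rescaling.

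The empirical variance of the undisturbed sequence tends to $1/720$. Hence, for any $\gamma>0$ and a suitable $K$, Algorithm~\ref{alg} makes at most $(1+\gamma)z^2/(720\epsilon^2)$ calls with probability tending to one, and $O(\epsilon^{-1})$ regenerations on average. With the batch boundaries $1^5,2^5,3^5,\dots$ used in \cite{WK}, the batch rule makes a number of calls of order $\epsilon^{-5/2}$ and regenerates a number of order $\epsilon^{-2}$.

\section{Concluding remarks}\label{sec:conclusion}

Regeneration was introduced in \cite{WK} to remove the bias caused by stopping. We have shown that, when it is applied to occasional single steps, it also removes the need for the variance to stabilize and gives a fully explicit normal approximation. The amount required is of the order of the square root of the classical sample size.

Two directions remain open. First, the bound $10s$ is additive, so the fixed-width guarantee needs $s$ to be small relative to $\delta$. Proposition~\ref{prop:exact}(i) has no such restriction, but a bound on the relative error in the tails would give a better fixed-width rule for very small $\delta$. Second, the acceptance rate is constant for any affine weight, so Theorem~\ref{thm:law}(i) has an analogue for vector outputs. We have not determined how the necessary amount of regeneration grows with the dimension.

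\section{Proofs}\label{sec:proofs}

We begin with a deterministic lemma. Fix $n$ and the values $X_1,\dots,X_n$, drop the index $n$ from \eqref{eq:rho}, \eqref{eq:averages}, $Q_n$ and $V_n$, and let primes denote derivatives in $t$. For $y\in[0,1]$, put $G_y(t):=w_t(y)\bar w(t)$.

\begin{lemma}\label{lem:calc}
For all $m,y\in[0,1]$ and $t\in\RR$, the following hold.
\begin{enumerate}
\item[(a)] $e^{-|t|}\le G_y\le e^{|t|}$, $\ G_y'=(c_t(y)+\bar c)G_y$, $\ |G_y'|\le G_y$ and $|G_y''|\le\frac32G_y$.
\item[(b)] $G_m\rho_m'/\rho_m=n(\widetilde\mu-m)-tG_m/s^2$.
\item[(c)] $e^{-3|t|}Q\le-nG_m\widetilde\mu'\le e^{3|t|}Q$.
\item[(d)] $|G_y-G_m|\le|t|e^{|t|}$ and $|G_y'-G_m'|\le e^{|t|}$.
\item[(e)] $\big|-nG_m\widetilde\mu'+G_m(tG_y)'/s^2-V\big|\le(e^{3|t|}-1)V$.
\end{enumerate}
\end{lemma}

\begin{proof}
All values of $w_t$, and hence $\bar w$, lie in $[e^{-|t|/2},e^{|t|/2}]$. Direct computation gives $|c_t|\le1/2$, $c_t'=1/4-c_t^2$ and
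\begin{equation}\label{eq:cdiff}
c_t(x)-c_t(y)=\frac{x-y}{w_t(x)w_t(y)}.
\end{equation}
Write $c_k:=c_t(X_k)$ and $p_k:=\bar w/w_t(X_k)\in[e^{-|t|},e^{|t|}]$. Then $\sum_kp_k=n$, and $\widetilde\mu$ and $\bar c$ are the means of $X_k$ and $c_k$ under the weights $p_k/n$. Moreover, $(\log\bar w)'=\bar c$ and $p_k'=p_k(\bar c-c_k)$.

(a) Only the last bound needs proof. We have
\[
\bar c'=\frac1n\sum_kp_k\Big(\frac14-c_k^2\Big)-\frac1n\sum_kp_k(c_k-\bar c)^2\in\Big[-\frac14,\frac14\Big].
\]
Hence $|(\log G_y)''|\le1/2$, and $|G_y''|/G_y\le|(\log G_y)'|^2+|(\log G_y)''|\le3/2$.

(b) By \eqref{eq:cdiff}, we have $\rho_m'/\rho_m=\sum_k(X_k-m)/(w_t(X_k)w_t(m))-t/s^2$. Multiply by $G_m$.

(c) Since $\sum_kp_k(X_k-\widetilde\mu)=0=\sum_kp_k(c_k-\bar c)$,
\[
-n\widetilde\mu'=\sum_kp_k(c_k-\bar c)X_k=\sum_kp_k\big(c_k-c_t(\widetilde\mu)\big)(X_k-\widetilde\mu).
\]
Using \eqref{eq:cdiff} again, we obtain
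\[
-nG_m\widetilde\mu'=\frac{w_t(m)}{w_t(\widetilde\mu)}\sum_kp_k^2(X_k-\widetilde\mu)^2.
\]
The leading ratio and each $p_k$ lie in $[e^{-|t|},e^{|t|}]$. Also, $\sum_kp_k(X_k-\widetilde\mu)^2=\min_u\sum_kp_k(X_k-u)^2$ lies between $e^{-|t|}Q$ and $e^{|t|}Q$. This proves (c).

(d) We have $G_y-G_m=2(y-m)\sinh(t/2)\bar w$, whose magnitude is at most $e^{|t|}-1\le|t|e^{|t|}$. Its derivative is $(y-m)(\cosh(t/2)+2\bar c\sinh(t/2))\bar w$, whose magnitude is at most $e^{|t|}$.

(e) By (a), $|G_m(tG_y)'-1|\le e^{2|t|}-1+|t|e^{2|t|}\le e^{3|t|}-1$. Combine this with (c) and $V=Q+s^{-2}$.
\end{proof}

Define
\[
D_y(t):=n(\widetilde\mu(t)-\mu)+G_y'(t)-tG_y(t)/s^2,
\]
which is affine in $y$. Parts (a) and (b) of the lemma give the two identities
\begin{equation}\label{eq:key}
n(\mu_\star(n)-\mu)=D_{X^\star}(\theta),\qquad D_\mu\,\rho_\mu=(G_\mu\rho_\mu)'.
\end{equation}
The density $\rho_\mu$ has Gaussian tails and the other functions grow at most exponentially, so no boundary terms arise when we integrate by parts.

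We also record some numerical values. For $\zeta\sim\NN(0,1)$, let $M(a):=\EE[e^{a|\zeta|}]=2e^{a^2/2}\Phi(a)$. Then $\EE[\zeta^2e^{a|\zeta|}]=M''(a)=(1+a^2)M(a)+a\sqrt{2/\pi}$, and
\begin{equation}\label{eq:numbers}
M(0.1)<1.09,\quad M(0.2)<1.2,\quad M(0.3)<1.3,\quad M(0.1)+M''(0.1)<2.3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\theta=t$. As $w_t$ is affine, \eqref{eq:mean} shows that a call at any state is accepted with probability $e^{-|t|/2}w_t(\mu)\ge e^{-|t|}$. The first accepted result at $S_{k-1}$ therefore has the law $(w_t(x)/w_t(\mu))P(S_{k-1};dx,dS')$. Consequently,
\begin{equation}\label{eq:L}
\frac{d\PP^t}{d\PP^0}\Big|_{\FF_n}=L_n(t):=\prod_{k=1}^n\frac{w_t(X_k)}{w_t(\mu)}.
\end{equation}
Let $\pi$ be the density of $\NN(0,s^2)$. For $F\in\FF_\tau$ and a Borel set $B$, the event $F\cap\{\tau=n\}$ belongs to $\FF_n$, so
\[
\PP(F,\ \tau=n,\ \theta\in B)=\EE^0\Big[\one(F,\ \tau=n)\int_BL_n(t)\pi(t)\,dt\Big].
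\]
This proves (i).

The estimator is integrable, since $|\mu_\star(\tau)|\le1+e^{|\theta|}(1+|\theta|/s^2)$. The output $X^\star$ has mean $\mu$ and is independent of $\theta$ and the trajectory. As $D_y$ is affine in $y$, (i) and \eqref{eq:key} give
\[
\tau\,\EE[\mu_\star(\tau)-\mu\,|\,\FF_\tau]=\int D_\mu\rho_\mu\,dt=\int(G_\mu\rho_\mu)'\,dt=0,
\]
which is (ii).

Given $\theta$ and the past, a step has at most $e^{|\theta|}-1$ rejections on average. Counting the extra call, we get $\EE[R]\le1+n(M(s)-1)$. By convexity and \eqref{eq:numbers}, $M(s)-1\le s$ for $s\le1/10$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We may assume $s\le1/10$. Condition on $\FF_\tau$ and on $X^\star=y$. Then $\theta$ has density $\rho_\mu$, the number $V$ is a constant, and $W:=W_\tau=D_y(\theta)/\sqrt V$. Write $\mathrm{E}$ for the conditional expectation.

Let $g:\RR\to[0,1]$ be continuous. The Stein equation $f'(x)-xf(x)=g(x)-\int g\,d\Phi$ has a continuously differentiable solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ \cite[Lemma 2.4]{CGS}. By \eqref{eq:key} and integration by parts,
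\[
\mathrm{E}\Big[\frac{D_\mu}{\sqrt V}f(W)\Big]=-\mathrm{E}\Big[\frac{G_\mu D_y'}Vf'(W)\Big],
\]
where all functions are evaluated at $\theta$. Therefore,
\begin{equation}\label{eq:stein}
\mathrm{E}[g(W)]-\int g\,d\Phi=\mathrm{E}\Big[\Big(1+\frac{G_\mu D_y'}V\Big)f'(W)\Big]-\mathrm{E}\Big[\frac{D_y-D_\mu}{\sqrt V}f(W)\Big].
\end{equation}
We have $-G_\mu D_y'=-nG_\mu\widetilde\mu'+G_\mu(tG_y)'/s^2-G_\mu G_y''$ and $V\ge s^{-2}$. Parts (a), (e) and (d) of Lemma~\ref{lem:calc} thus yield
\[
\Big|1+\frac{G_\mu D_y'}V\Big|\le e^{3|\theta|}-1+\frac32s^2e^{2|\theta|},\qquad
\frac{|D_y-D_\mu|}{\sqrt V}\le s\,e^{|\theta|}\Big(1+\frac{\theta^2}{s^2}\Big).
\]
Hence the magnitude of \eqref{eq:stein} is at most $\mathrm{E}[H(\theta)]$, where
\[
H(t):=2(e^{3|t|}-1)+3s^2e^{2|t|}+\sqrt{\pi/2}\;s\,e^{|t|}(1+t^2/s^2).
\]
This bound depends on neither $y$ nor $g$. Averaging over $y$ and taking the supremum over $g$, we obtain
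\[
d_{\rm TV}\big(\mathcal{L}(W_\tau|\FF_\tau),\NN(0,1)\big)\le\EE[H(\theta)|\FF_\tau].
\]
Unconditionally, $\theta\sim\NN(0,s^2)$, so
\[
\frac{\EE[H(\theta)]}s=\frac{2(M(3s)-1)}s+3sM(2s)+\sqrt{\pi/2}\,\big(M(s)+M''(s)\big).
\]
Each term increases with $s$. By \eqref{eq:numbers}, the value at $s=1/10$ is less than $6+0.36+2.9<10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
(i) By Theorem~\ref{thm:law}(i), $U_\tau(\mu)$ is uniform on $(0,1)$ given $\FF_\tau$. For $m_2>m_1$, \eqref{eq:cdiff} shows that $\rho_{m_2}/\rho_{m_1}$ is strictly decreasing in $t$. Hence $U_\tau$ is increasing, and $C_\tau$ is an interval.

(ii) Fix $c\in\RR$, write $n=\tau$, and put $m:=\mu_\star(n)+c\sqrt V/n$. By monotonicity, it suffices to prove that $U_n(m)\to\Phi(c)$ in probability. Theorem~\ref{thm:clt} gives $m\to\mu$ in probability, and $\theta/s$ is tight. We may therefore consider a deterministic sequence of data with $s\to0$, $\theta=O(s)$ and $m\in[\beta,1-\beta]$ for some $\beta>0$. Note that $V\to+\infty$.

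Let $\Psi:=G_m\rho_m'/\rho_m$. By \eqref{eq:key} and Lemma~\ref{lem:calc}(a), (b) and (d), we have $\Psi(\theta)=-c\sqrt V+O(1)$. By Lemma~\ref{lem:calc}(e), $|G_m\Psi'+V|\le(e^{3|t|}-1)V$. The function
\[
\ell(u):=\log\rho_m(\theta+u/\sqrt V)-\log\rho_m(\theta)
\]
has derivative $\Psi/(G_m\sqrt V)$, evaluated at $\theta+u/\sqrt V$. It follows that $\ell(u)\to-cu-u^2/2$ for every $u$. Since $e^{0.3}-1<0.35$, it also follows that $\ell(u)\le C|u|-u^2/6$ whenever $|\theta+u/\sqrt V|\le1/10$, for a constant $C$.

Now let $t\ge1/10$. By Lemma~\ref{lem:calc}(b), $n(\widetilde\mu(\theta)-m)=O(\sqrt Q+1/s)$. By Lemma~\ref{lem:calc}(c), $\widetilde\mu$ is nonincreasing, and eventually
\[
n(\widetilde\mu(t)-m)\le n(\widetilde\mu(\theta)-m)-Q/20\le C'/s
\]
for a constant $C'$. Moreover, $G_m\ge\beta$, because $w_t(m)\ge\beta e^{|t|/2}$. Thus $\rho_m'/\rho_m\le C'/(\beta s)-1/(10s^2)\le-1$ eventually. The mass of $[1/10,+\infty)$ is then at most $\rho_m(1/10)$, which is $o(\rho_m(\theta)/\sqrt V)$ by the bound on $\ell$. The left tail is handled in the same way. Dominated convergence now gives
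\[
U_n(m)\to\frac{\int_{-\infty}^0e^{-cu-u^2/2}\,du}{\int_{\RR}e^{-cu-u^2/2}\,du}=\Phi(c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
If $Q_n\le nv$ and $n\ge(z^2v+z/K)\epsilon^{-2}$, then
\begin{equation}\label{eq:suff}
\epsilon^2n^2\ge z^2nv+\frac{nz}K\ge z^2Q_n+\frac{z^2}{K^2\epsilon^2}=z^2V_n,
\end{equation}
so that $\tau\le n$. We may always take $v=1/4$, and (ii) follows from Theorem~\ref{thm:law}(iii). By \eqref{eq:tau}, the event $\{|\mu_\star(\tau)-\mu|>\epsilon\}$ implies $|W_\tau|>z$. Hence (i) follows from Theorems~\ref{thm:law}(ii) and~\ref{thm:clt}.

For (iii), the likelihood ratio \eqref{eq:L} satisfies
\begin{equation}\label{eq:second}
\EE^0\Big[\Big(\frac{w_t(X_k)}{w_t(\mu)}\Big)^2\,\Big|\,\FF_{k-1}\Big]\le1+(e^{|t|}-1)^2\,{\rm Var}^0(X_k|\FF_{k-1}).
\end{equation}
By the Cauchy--Schwarz inequality, $\PP^t(F)^2\le\PP^0(F)\exp(n(e^{|t|}-1)^2/4)$ for $F\in\FF_n$. Take $n=\lceil(z^2\sigma^2+z/K)\epsilon^{-2}\rceil$, $F=\{Q_n>n\sigma^2\}$ and $t=K\epsilon\zeta$. For each fixed $\zeta$, the exponential stays bounded, so $\PP^t(F)\to0$. Integrating over $\zeta\sim\NN(0,1)$ gives $\PP(F)\to0$. Now apply \eqref{eq:suff} with $v=\sigma^2$, and note that $\epsilon^2\EE[R]\to0$ by (ii).
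\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We consider simulators whose variance jumps to its maximum at a given depth, and we postpone the jump one block at a time. If one postponement allowed the rule to meet the deadline, then a simulator could grant that postponement preferentially after misleading outputs.

\emph{Step 1: reference simulators.}
Put $\bar\sigma^2:=\mu_0(1-\mu_0)$ and fix $0<c<z^2\bar\sigma^2$. Choose an integer $J$ and a number $I^*$ such that
\[
c/\bar\sigma^2+c/(J\sigma^2)<I^*<z^2.
\]
Let $n:=\lfloor c\epsilon^{-2}\rfloor$ and $k_j:=j\lceil n/J\rceil$. By Markov's inequality, there are integers $r=o(1/\epsilon)$ with $\PP(R>r)\to0$ uniformly over all simulators. Define
\[
A:=\{T\le n,\ R\le r\},\qquad \widehat h:=\one(A)\,\frac{\widehat\mu-\mu_0}\epsilon,\qquad \Lambda_h:=\one(|\widehat h-h|>1)-\delta.
\]
These are determined by the rule's random numbers and its first $n+r$ calls, so we truncate the rule there. By \eqref{eq:deadline}, uniformly over the simulators with mean $\mu_0+\epsilon h$,
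\begin{equation}\label{eq:valid}
\EE[\Lambda_h\one(A)]\le o(1).
\end{equation}

Let $\lambda$ be the given iid law. For fixed $h\in\RR$ and small $\epsilon$, the law
\[
\lambda_h(dx):=\big(1+\epsilon h(x-\mu_0)/\sigma^2\big)\lambda(dx)
\]
has mean $\mu_0+\epsilon h$. Let simulator $(j,h)$ draw its outputs from $\lambda_h$ at depths up to $k_j$, and from the Bernoulli law with mean $\mu_0+\epsilon h$ at greater depths. Write $\QQ_{j,h}$ and $\EE_{j,h}$ for the law of the truncated run and its expectation. Let $x_i$ be the output of the $i$th call, let $v_i\in\{\sigma^2,\bar\sigma^2\}$ be its variance in simulator $(j,0)$, and put $\xi_i:=\epsilon(x_i-\mu_0)/v_i$. Then $d\QQ_{j,h}/d\QQ_{j,0}=\prod_i(1+h\xi_i)$.

For a range of depths, let $Y:=\sum\xi_i$ and $I:=\sum\epsilon^2/v_i$, where the sums run over the calls in that range. We call them the score and the information of the range. The depth of a call is known before the call is made. Under $\QQ_{j,0}$, the sums $Y$ and $\sum\xi_i^2-I$ are therefore terminal values of martingales with $O(\epsilon^{-2})$ increments, of sizes $O(\epsilon)$ and $O(\epsilon^2)$ respectively. Hoeffding's lemma gives $\sup_\epsilon\EE_{j,0}[e^{aY}]<+\infty$ for every $a\in\RR$, and a Taylor expansion gives
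\begin{equation}\label{eq:lan}
e^{hY}\ge\prod(1+h\xi_i)=\exp\big(hY-h^2I/2+o_{\QQ_{j,0}}(1)\big),
\end{equation}
where the product is over the same calls and has mean one. In particular, $\QQ_{j,0}(A)\to0$ implies $\QQ_{j,h}(A)\to0$ for every $h$.

\emph{Step 2: a criterion.}
Let $(Y,I)$ belong to a range of depths, and let $\Xi\in[0,1]$ be a random variable such that $I\le I^*$ on $\{\Xi>0\}$. We claim that if
\begin{equation}\label{eq:criterion}
\limsup_{\epsilon\to0+}\EE_{j,0}\big[\Xi\,\Lambda_h\,e^{hY-h^2I/2}\big]\le0\qquad\text{for every }h\in\RR,
\end{equation}
then $\Xi\to0$ in $\QQ_{j,0}$-probability.

To see this, take any subsequential limit in law of $(\Xi,Y,I,\widehat h)$, allowing $\widehat h=\pm\infty$, and keep the same letters. By uniform integrability, $\EE[\Xi\Lambda_he^{hY-h^2I/2}]\le0$ for all but countably many $h$. By \eqref{eq:lan} and Fatou's lemma, $\EE[e^{hY-h^2I/2}]\le1$. Choose $\gamma>0$ with $I^*+\gamma<z^2$. Fubini's theorem gives
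\[
\EE\Big[\Xi\int\Lambda_h\,e^{hY-(I+\gamma)h^2/2}\,dh\Big]\le0.
\]
On $\{\Xi>0\}$, the exponential is proportional to a normal density in $h$ with variance greater than $z^{-2}$. Such a law gives mass less than $1-\delta$ to every interval of length two, so the inner integral is strictly positive. Hence $\Xi=0$ almost surely, which proves the claim.

\emph{Step 3: induction.}
We show that $\QQ_{j,0}(A)\to0$ for $j=0,\dots,J$. For $j=0$, apply Step 2 to the range of all depths with $\Xi=\one(A)$. On $A$, we have $I\le\epsilon^2(n+r)/\bar\sigma^2\le I^*$ for small $\epsilon$, and \eqref{eq:criterion} follows from \eqref{eq:valid} and \eqref{eq:lan}.

Assume the assertion for some $j<J$, and fix $h$. Put $a(x):=\exp(-(x+h/2)^2)$, which is $1$-Lipschitz with values in $(0,1]$. For each $u\in(0,1)$, we define a simulator whose state is the list of outputs leading to it. Up to depth $k_j$, it draws from $\lambda_h$. For a state $S=(x_1,\dots,x_{k_j})$, put $Z_S:=\epsilon\sum_i(x_i-\mu_0)/\sigma^2$, and call $S$ \emph{open} if $u\le a(Z_S)$. From an open state, the simulator continues as $(j+1,h)$. From any other state of length $k_j$, it continues as $(j,h)$. Every call has mean $\mu_0+\epsilon h$, so \eqref{eq:valid} holds uniformly in $u$.

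Let $Z$ be the score of the depths up to $k_j$, and put $A':=A\cap\{T\ge k_j\}$. On $A'$, there are between $k_j$ and $k_j+r$ calls at these depths. Thus every generated state $S$ of length $k_j$ satisfies $|Z_S-Z|\le\kappa:=\epsilon r/\sigma^2$, and $\kappa\to0$. Split $A$ into three parts.
\begin{itemize}
\item On $A'\cap\{u\le a(Z)-\kappa\}$, all these states are open, and the law of the run agrees with $\QQ_{j+1,h}$.
\item On $(A\setminus A')\cup(A'\cap\{u>a(Z)+\kappa\})$, no open state is generated, and the law agrees with $\QQ_{j,h}$. This part has probability at most $\QQ_{j,h}(A)$, which tends to zero by the induction hypothesis and Step 1.
\item On the rest, the first generated state $S$ of length $k_j$ satisfies $|u-a(Z_S)|\le2\kappa$. Up to the generation of that state, the law of the run does not depend on $u$. The probability of this part, integrated over $u$, is therefore at most $4\kappa$.
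\end{itemize}
Integrating \eqref{eq:valid} over $u\in(0,1)$ and using $|\Lambda_h|\le1$, we obtain
\begin{equation}\label{eq:selected}
\EE_{j+1,h}\big[\Lambda_h\,a(Z)\one(A')\big]\le o(1).
\end{equation}

Let $(Y,I)$ belong to the depths greater than $k_j$ in simulator $(j+1,0)$. On $A'$, the information of the depths up to $k_j$ tends to the constant $jc/(J\sigma^2)$. Since $a(Z)e^{hZ}=e^{-Z^2-h^2/4}$, the expansion \eqref{eq:lan} gives, on $A'$,
\[
a(Z)\frac{d\QQ_{j+1,h}}{d\QQ_{j+1,0}}=C_h\,e^{-Z^2}\exp\big(hY-h^2I/2+o_{\QQ_{j+1,0}}(1)\big),
\]
where $C_h>0$ does not depend on $\epsilon$. The selection has thus erased the information in the first $k_j$ depths. By \eqref{eq:selected} and uniform integrability, \eqref{eq:criterion} holds at index $j+1$ with $\Xi:=e^{-Z^2}\one(A')$, a variable that does not depend on $h$. On $A'$, for small $\epsilon$,
\[
I\le\epsilon^2\Big(\frac{\lceil n/J\rceil+r}{\sigma^2}+\frac{n+r}{\bar\sigma^2}\Big)\le I^*.
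\]
Step 2 gives $\Xi\to0$ in probability. As $Z$ is tight, $\QQ_{j+1,0}(A')\to0$. Also, $\QQ_{j+1,0}(A\setminus A')=\QQ_{j,0}(A\setminus A')\to0$, which completes the induction.

Finally, $k_J\ge n$, so simulator $(J,0)$ agrees with the given iid sequence on $A$. Hence $\PP(T\le n)\le\QQ_{J,0}(A)+\PP(R>r)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
Let $\EE$ refer to fair coin flips. The likelihood ratio of a run under the mean $1/2+d$ is the product of $1+2d(2x-1)$ over all its outputs $x$. Let $y_1,\dots,y_R$ be the outputs off the trajectory. On the event that the trajectory equals a given string, the factors belonging to the trajectory are positive constants, and they cancel from the identity expressing conditional unbiasedness. Summing over the strings gives
\[
\EE\Big[(\widehat\mu-1/2-d)\prod_{i=1}^R\big(1+2d(2y_i-1)\big)\Big]=0
\]
for all small $d$. The moment assumptions justify both this summation and differentiation at $d=0$. The latter gives
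\[
1=2\,\EE\Big[(\widehat\mu-1/2)\sum_{i=1}^R(2y_i-1)\Big]\le2\,\EE\big[|\widehat\mu-1/2|\,R\big].
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Let $n$ be so large that $|\mu|\le b/2$. At a state whose output is $X$, put
\[
\beta:=\mu-\EE\big[[X]_b\big],\qquad q:=\frac{|\beta|}{|\beta|+b-\mu\,{\rm sgn}\,\beta}\le\frac2{b^2}\,\EE\big[X^2\one(|X|>b)\big].
\]
Define an auxiliary simulator that makes the same transitions and records $X$ in its state. Its output is $[X]_b$, except that, independently with probability $q$, the output is replaced by $b\,{\rm sgn}\,\beta$. This output has mean exactly $\mu$. After rescaling to $[0,1]$, its variance is at most $(\EE[X^2]+qb^2)/(4b^2)\le\EE[X^2]/b^2$.

Theorem~\ref{thm:clt} applies to the auxiliary simulator. Its run can be coupled with the actual run so that they agree until a replacement occurs. It thus suffices to show that, in the auxiliary run, the probability of a replacement during the first $n$ steps or in the extra call tends to zero. By dominated convergence, we may fix $\theta=t$.

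Let $q_k$ and $e_k$ be the values of $q$ and $\EE[X^2]$ at the state $S_{k-1}$. For $\eta>0$, let $\nu$ be the first $k$ such that $\sum_{i\le k}e_i>Cn$ or $\sum_{i\le k}q_i>\eta$. Then $\nu-1$ is a stopping time, and the hypotheses give $\PP^0(\nu\le n)\to0$. By \eqref{eq:second},
\[
\EE^0\big[L_{(\nu-1)\wedge n}(t)^2\big]\le\exp\big((e^{|t|}-1)^2C/a^2\big).
\]
The Cauchy--Schwarz inequality then gives $\PP^t(\nu\le n)\to0$. Each step takes at most $e^{|t|}$ calls on average. Hence the probability that $\nu>n$ and that a replacement occurs is at most $(e^{|t|}+1)\eta$. As $\eta$ is arbitrary, the result follows.
\end{proof}

\end{document}
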